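\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\begin{center}
{\LARGE\bf A Spectral Gap Theorem for Large Random Matchings with
Arbitrary Exchange Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{18pt}
{\footnotesize
\noindent{\sc Summary -}

Let $n$ subjects be arranged in pairs, and let subjects $v$ and $w$ trade
places at an arbitrary rate $c_{vw}\ge0$. We prove that for all even $n$
exceeding an absolute constant, the spectral gap of this process is attained
by a sum of scores over the matched pairs, that is, by a statistic of the
permutation test for matching. This is the analogue for large matchings of
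Aldous' spectral gap conjecture. It follows from an asymptotically sharp
inequality between representations of the symmetric group, uniform in the
rates. The same inequality gives the ferromagnetic ordering of any fixed
number of lowest energy levels on every sufficiently large connected weighted
graph.

}

\section{Introduction}
Three examples lead to the question studied here.

{\bf Example 1.} Let $n$ be even, let $V=\{1,\ldots,n\}$, and let $\Pi_n$ be
the set of perfect matchings of $V$, written as involutions without fixed
points. To decide whether paired subjects are unusually similar, Goldstein and
Rinott (2003) refer the statistic
\begin{equation}\label{U}
U_e(\pi)=\sum_{v\in V}e_{v\pi(v)}
\end{equation}
to its distribution for $\pi$ uniform on $\Pi_n$. Up to an additive constant
$U_e=U_d$, where $d$ belongs to the space $\mathcal D$ of symmetric arrays
with zero diagonal and zero row sums. Their normal approximation uses an
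exchangeable pair $(\pi,\pi^*)$ which amounts to letting two uniformly chosen
subjects trade places, and rests on the identity
$E(U_d(\pi^*)\mid\pi)=(1-4/n)U_d(\pi)$. By Diaconis and Holmes (2002), $4/n$
is also the spectral gap of this Markov chain. Thus no function of the
matching decorrelates more slowly than the statistics (\ref{U}).

{\bf Example 2.} Suppose instead that $v$ and $w$ trade places at rate
$c_{vw}$, so that some exchanges are rare and others impossible. Write
$\pi^{vw}$ for the matching after the exchange. The uniform law is still
stationary, and the spectral gap is the largest $\gamma$ for which
\begin{equation}\label{poincare}
\gamma\,\var F(\pi)\le\frac12\sum_{v<w}c_{vw}\,
E\big(F(\pi^{vw})-F(\pi)\big)^2
\end{equation}
holds for every $F$ on $\Pi_n$. The symmetry that diagonalizes the chain of
Example 1 is lost. Is it nevertheless enough to check (\ref{poincare}) on the
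statistics (\ref{U})? If so, an eigenvalue problem of dimension
$(n-1)(n-3)\cdots1$ reduces to one of dimension $n(n-3)/2$.

{\bf Example 3.} The same exchanges, acting on $n$ quantum spins of magnitude
$1/2$, define the Heisenberg ferromagnet with couplings $c_{vw}$. Let
$\lambda_k$ be its lowest energy among states of total spin $n/2-k$.
Nachtergaele, Spitzer and Starr (2004) conjectured that $\lambda_k$ increases
with $k$, and called this property the ferromagnetic ordering of energy
levels.

The examples have a common framework. Given rates $c_{vw}=c_{wv}\ge0$ for
$v\ne w$, let $\tau_{vw}$ be the transposition of $v$ and $w$. In any
orthogonal representation of the symmetric group $S_n$ set
$$
L=L_c=\sum_{v<w}c_{vw}(1-\tau_{vw}),\qquad
\En(f)=\langle f,Lf\rangle=\frac12\sum_{v<w}c_{vw}\|f-\tau_{vw}f\|^2 .
$$
When $S_n$ acts on a finite set, $-L$ generates a Markov chain on that set,
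and the spectral gap is the least eigenvalue of $L$ on functions with sum
zero. For a partition $\mu=(\mu_1\ge\mu_2\ge\cdots)$ of $n$, let
$\lambda(\mu)$ be the least eigenvalue of $L$ in the irreducible
representation $S^\mu$, and call $n-\mu_1$ the {\em level} of $\mu$. The
energies of Example 3 are
$$
\lambda_k=\lambda\big((n-k,k)\big),\qquad 1\le k\le n/2,
$$
and $\lambda_1$ is the spectral gap of the random walk on $V$ with rates
$c_{vw}$.

The closest earlier result is Aldous' conjecture, proved by Caputo, Liggett
and Richthammer (2010): $\lambda(\mu)\ge\lambda_1$ for all $\mu\ne(n)$. Those
authors also consider the chain of Example 2, and the question above arises
naturally from their discussion. Their theorem bounds the gap of this chain
below by $\lambda_1$ but does not identify it. For instance, if one subject
never moves then $\lambda_1=0$, although the chain on $\Pi_n$ may be
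irreducible. Alon and Kozma (2013) study which inequalities
$\lambda(\mu)\le\lambda(\nu)$ hold for all rates, and Alon and Kozma (2020)
compare $L$ with the case of equal rates in terms of the mixing time of the
walk. For recent theorems of Aldous' type in other settings see Levhari and
Puder (2026) and Caputo, Quattropani and Sau (2026). The ordering in Example 3
was proved for paths by Nachtergaele, Spitzer and Starr (2004), and for a
fixed number of levels on large boxes of $\mathbb Z^d$ by the same authors
(2015). On boxes, Correggi, Giuliani and Seringer (2015) bound $\lambda_k$
below by a constant multiple of $k\lambda_1$. Spitzer, Starr and Tran (2012)
showed that the ordering can fail: on the cycle with six vertices,
$\lambda_3<\lambda_2$.

Our first theorem answers the question of Example 2 for large $n$, with no
assumption on the rates.

\begin{theorem}\label{match}
For every $\epsilon\in(0,1)$ there is $n_0(\epsilon)$ such that for all even
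$n\ge n_0(\epsilon)$ and all rates $c_{vw}\ge0$, the spectral gap of the chain
on $\Pi_n$ is exactly
\begin{equation}\label{gap}
\lambda_2=\min_{0\ne d\in\mathcal D}\
\frac{\sum_{v<w}c_{vw}\sum_{z\ne v,w}(d_{vz}-d_{wz})^2}{\sum_{v<w}d_{vw}^2},
\end{equation}
and it is attained by $U_d$ for any minimizing $d$. Moreover, every $F$
orthogonal to all the statistics (\ref{U}) satisfies
$\En(F)\ge(2-\epsilon)\lambda_2\|F\|^2$.
\end{theorem}

In particular, for such $n$, if the gap is positive then all of its
eigenfunctions have the form (\ref{U}). Theorem \ref{match} is a consequence
of the following inequality.

\begin{theorem}\label{main}
For all integers $1\le k\le m$ and every $\epsilon\in(0,1)$ there is
$n_0(k,m,\epsilon)$ such that for all $n\ge n_0(k,m,\epsilon)$, all rates
$c_{vw}\ge0$, and all partitions $\mu$ of $n$ of level at least $m$,
$$
\lambda(\mu)\ge(1-\epsilon)\,\frac mk\,\lambda_k .
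$$
\end{theorem}

\begin{corollary}\label{cor}
(a) For every $k$ there is $n_1(k)$ such that, if $n\ge n_1(k)$ and the graph
of positive rates is connected, then
$$
0<\lambda_1<\lambda_2<\cdots<\lambda_k<\min_{k<j\le n/2}\lambda_j .
$$
(b) For all $n$ exceeding an absolute constant and all rates, $\lambda_2$ is
also the spectral gap of the chain on unoriented Hamilton cycles of the
complete graph on $V$, and of the chain on partitions of $V$ into unlabeled
groups of a common size $b$, for every divisor $1<b<n$ of $n$.
\end{corollary}

When all rates equal one, $\lambda_k=k(n+1-k)$, so the factors $m/k$ and $2$
cannot be increased. The cycle with six vertices shows that Theorem \ref{main}
and Corollary \ref{cor}(a) need a lower bound on $n$. Our argument gives no
numerical values for the thresholds, and we do not settle whether (\ref{gap})
is the gap on $\Pi_n$ for the finitely many remaining $n$.

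\section{Proof of Theorems 1 and 2}
Section \ref{prelim} reduces everything to Theorem \ref{main}, and Section
\ref{high} disposes of high levels. An eigenfunction of a fixed level $j$ is a
function of the positions of $j$ particles. We divide these into particles
confined to a bounded set and particles that are spread out. The two kinds are
studied in Sections \ref{spread} and \ref{confined}. They are combined into a
test function for $\lambda_k$ in Section \ref{upper}, and separated in Section
\ref{lower} to bound $\lambda(\mu)$ from below. Section \ref{end} compares the
two bounds.

\subsection{Preliminaries and Reduction to Theorem 2}\label{prelim}
Unmarked norms are $\ell^2$ norms for counting measure, or the corresponding
operator norms. Statements involving $o(1)$ refer to a sequence of values of
$n$ tending to infinity, along which the rates, sets and functions may vary.

Let $V^{(j)}$ be the set of $j$-tuples $x=(x_1,\ldots,x_j)$ of distinct
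elements of $V$. Functions on $V^{(j)}$ are extended by zero to $V^j$. Let
$P_i$ be the orthogonal projection of $\ell^2(V^j)$ that averages over the
$i$th coordinate. We call $f$ {\em centered} if $P_if=0$ for all $i$, and a
sequence of functions {\em nearly centered} if $\|P_if\|\to0$ for all $i$. If,
for each value of the other coordinates, $f$ is nonzero for at most $a$ values
of $x_i$, then by the Cauchy--Schwarz inequality
\begin{equation}\label{thin}
\|P_if\|\le\sqrt{a/n}\,\|f\| .
\end{equation}

We use four standard facts. See Diaconis (1988) for the representation
theory, Brouwer and Haemers (2012) for the Johnson graph, and Diaconis and
Holmes (2002) for (iv).

(i) $S^\mu$ occurs in $\ell^2(V^{(j)})$ if and only if $\mu$ has level at most
$j$. Summation over one coordinate is an equivariant map to
$\ell^2(V^{(j-1)})$, so it annihilates every $S^\mu$ of level $j$. Hence for
such $\mu$ there is a centered $f$ on $V^{(j)}$ with $\|f\|=1$ and
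$\En(f)=\lambda(\mu)$.

(ii) For $n\ge2k$ the symmetric functions on $V^{(k)}$, or equivalently the
functions on $k$-subsets of $V$, decompose as
$\bigoplus_{i=0}^kS^{(n-i,i)}$. By the formula for the eigenvalues of the
Johnson graph, a symmetric $F$ with components $F_i$ satisfies
$$
\|P_1F\|^2=\sum_{i=0}^k\frac{(k-i)(n-k-i+1)}{kn}\,\|F_i\|^2 .
$$
Since $L$ is nonnegative and preserves the decomposition, it follows that
\begin{equation}\label{test}
\lambda_k\le(1+o(1))\,\En(F)
\end{equation}
for nearly centered symmetric unit functions $F$ on $V^{(k)}$.

(iii) The sum of all transpositions acts on $S^\mu$ as the sum of the contents
of $\mu$, which is at most $\sum_i\binom{\mu_i}2\le n(\mu_1-1)/2$. Hence
$\sum_{v<w}(1-\tau_{vw})\ge nj/2$ on $S^\mu$ if $\mu$ has level $j$.

(iv) $\ell^2(\Pi_n)$ is the sum of the $S^\mu$ for which all parts of $\mu$
are even, each occurring once.

\begin{proof}[Proof of Theorem \ref{match} and Corollary \ref{cor} from
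Theorem \ref{main}]
By (ii), $\mathcal D$ is a copy of $S^{(n-2,2)}$, and the ratio in (\ref{gap})
is the Rayleigh quotient of $L$ on it. The map $d\mapsto U_d$ is equivariant.
It is injective because
$\var\,U_d=\frac{2(n-2)}{(n-1)(n-3)}\sum_{v,w}d_{vw}^2$ (Goldstein and Rinott,
2003). So the statistics (\ref{U}) form the subspace
$S^{(n)}\oplus S^{(n-2,2)}$ of $\ell^2(\Pi_n)$. By (iv) all other constituents
have level at least $4$. Theorem \ref{main} with $k=2$, $m=4$ and $\epsilon/2$
in place of $\epsilon$ now gives Theorem \ref{match}.

For (a), connectedness makes every $\lambda_i$ positive. Apply Theorem
\ref{main} to the pairs $(i,i+1)$, $i\le k$, with $\epsilon=1/(2k+2)$. In (b)
the action of $S_n$ is transitive. The stabilizer of a state can interchange
any two subjects, and has at least two orbits on unordered pairs. By Frobenius
reciprocity, $S^{(n-2,2)}$ occurs in the representation while $S^{(n-1,1)}$
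and $S^{(n-2,1,1)}$ do not. Apply Theorem \ref{main} with $k=2$, $m=3$ and
$\epsilon=1/4$.
\end{proof}

\subsection{High Levels}\label{high}
We need the octopus inequality of Caputo, Liggett and Richthammer (2010).

\begin{theorem}\label{octopus}
Let $z\in V$ and let $a_v\ge0$ for $v\ne z$. With all sums taken over
$V\setminus\{z\}$, in every orthogonal representation of $S_n$,
$$
\sum_{v<w}a_va_w(1-\tau_{vw})\le
\Big(\sum_va_v\Big)\sum_va_v(1-\tau_{zv}).
$$
\end{theorem}

Write $\Delta$ for $L$ acting on $\ell^2(V)$, and $H_t=e^{-t\Delta}$. This is
a symmetric stochastic matrix, and $|H_t(v,w)-1/n|\le e^{-t\lambda_1}$. For a
symmetric stochastic matrix $H$, let $L_H$ be the operator whose rates are the
off-diagonal entries of $H$. The squaring argument in the next lemma, and its
use for comparison with equal rates, are due to Alon and Kozma (2020).

\begin{lemma}\label{crude}
For all $t>0$ we have $L_{H_t}\le tL_c$. If $\mu$ has level $j\ge1$, then
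$$
\lambda(\mu)\ge\frac{j}{4\log(4j)}\,\lambda_1 .
$$
\end{lemma}

\begin{proof}
Apply Theorem \ref{octopus} with $a_v=H(z,v)$ and sum over $z$. This gives
$$
\sum_{v<w}\sum_{z\ne v,w}H(v,z)H(z,w)(1-\tau_{vw})
\le\sum_{v<w}\big(2-H(v,v)-H(w,w)\big)H(v,w)(1-\tau_{vw}).
$$
Adding the terms $z=v$ and $z=w$ to both sides yields $L_{H^2}\le2L_H$.
Therefore $L_{H_t}\le2^pL_{H_{t/2^p}}$, and the right side tends to $tL_c$ as
$p\to\infty$.

For the second claim we may assume $\lambda_1=1$. If $j>n/2$, take
$t=\log(2n)\le\log(4j)$. All entries of $H_t$ are at least $1/(2n)$, so (iii)
gives $t\lambda(\mu)\ge j/4$.

If $j\le n/2$, take $t=\log(4j)$, $H=H_t$, and $f$ as in (i). Let $H^{(i)}$
denote $H$ acting on coordinate $i$, and let $x^{il}$ be $x$ with coordinates
$i$ and $l$ interchanged. For $x\in V^{(j)}$,
$$
L_Hf(x)=\sum_i(1-H^{(i)})f(x)-\sum_{i<l}H(x_i,x_l)\big(f(x)+f(x^{il})\big).
$$
As $f$ is centered,
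$$
t\lambda(\mu)\ge\langle f,L_Hf\rangle\ge j\Big(1-\frac1{4j}\Big)
-j(j-1)\Big(\frac1n+\frac1{4j}\Big)\ge\frac j4 . \qedhere
$$
\end{proof}

\subsection{A Sharp Bound for a Fixed Number of Particles}\label{spread}
For fixed $j$ and large $n$, the factor $4\log(4j)$ can be removed. We first
bound the transition probabilities of the chain on $V^{(r)}$ by those of
independent walks. The proof combines Liggett's comparison inequality
(Liggett, 1985, Chapter VIII) with a scaling device familiar from the
estimation of permanents (Linial, Samorodnitsky and Wigderson, 2000).

\begin{lemma}\label{dom}
If $\lambda_1>0$, $t>0$ and $x,y\in V^{(r)}$, then
$$
e^{-tL}(x,y)\le r^r\max_{\sigma\in S_r}\prod_{i=1}^rH_t(x_i,y_{\sigma(i)}).
$$
\end{lemma}

\begin{proof}
For $\phi\ge0$ on $V$ let $\phi_t=H_t\phi$, and let
$G_t(x)=\prod_i\phi_t(x_i)$ on $V^{(r)}$. Then
$$
(\partial_t+L)G_t(x)=\sum_{i<l}c_{x_ix_l}\big(\phi_t(x_i)-\phi_t(x_l)\big)^2
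\prod_{p\ne i,l}\phi_t(x_p)\ge0,
$$
and hence $e^{-tL}G_0\le G_t$. The entries of $H_t$ are positive. By duality
for the assignment problem with costs $\log H_t(x_i,y_l)$, there are
$a_i,b_l>0$ such that $H_t(x_i,y_l)\le a_ib_l$ and $\prod_ia_i\prod_lb_l$
equals the maximum in the lemma. Take $\phi(y_l)=1/b_l$ and $\phi=0$
elsewhere. Then $\phi_t(x_i)\le ra_i$, and so
$e^{-tL}(x,y)\prod_lb_l^{-1}\le G_t(x)\le r^r\prod_ia_i$.
\end{proof}

\begin{lemma}\label{key}
Fix $j\ge1$ and $\theta>0$. Suppose that $\lambda_1\ge\theta$, and that the
functions $f$ on $V^{(j)}$ are nearly centered with $\|f\|\le1$. Then
$\En(f)\ge j\theta\|f\|^2-o(1)$.
\end{lemma}

\begin{proof}
The claim is trivial along subsequences on which $\|f\|\to0$, so we may assume
$\|f\|=1$. We may also assume $\sum_wc_{vw}\le1$ for all $v$. Indeed the rates
$H_s(v,w)$ have this property, and their random walk has gap at least
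$1-e^{-s\theta}$. The result for these rates, together with Lemma \ref{crude},
gives $\liminf\En(f)\ge j(1-e^{-s\theta})/s$, and we let $s\downarrow0$.

Fix $t>0$, and put $H=H_t$ and $\rho=e^{-\theta t}$. For a set $I$ of
coordinates let $H^I$ denote $H$ acting on each coordinate in $I$. Splitting
off $\prod_{i\in I}(1-P_i)g$ from a function $g$ shows that
\begin{equation}\label{free}
\|H^Ig\|\le\rho^{|I|}\|g\|+\sum_{i\in I}\|P_ig\| .
\end{equation}
For $T\subseteq[j]=\{1,\ldots,j\}$ let $K_T$ be the matrix on $V^T$ that
equals $e^{-tL}$ on tuples with distinct entries and is zero elsewhere, with
$K_\emptyset=1$. For $S\subseteq[j]$ define on $\ell^2(V^S)$
$$
D_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}M_T,\qquad
M_T=K_T\otimes H^{S\setminus T}.
$$
Each $M_T$ is symmetric, with nonnegative entries and row sums at most one. By
inclusion and exclusion,
\begin{equation}\label{expand}
K_{[j]}=\sum_{S\subseteq[j]}D_S\otimes H^{[j]\setminus S}.
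\end{equation}
We claim that, with $r=|S|$,
\begin{equation}\label{D}
\|D_S\|\le(2r)^r\,r!\,\rho^r+o(1).
\end{equation}
We have $D_\emptyset=1$, and $D_S=0$ when $r=1$, so let $r\ge2$. Put
$$
R=\frac1{t+1}\int_0^{t+1}H_{2s}\,ds,
$$
and call $v$ and $w$ {\em close} if $R(v,w)\ge n^{-1/2}$. As $R$ is symmetric
and stochastic, at most $\sqrt n$ vertices are close to a given one. As
$R(v,v)\ge e^{-2(t+1)}$, every vertex is close to itself for large $n$. Let
$B$ be the set of $x\in V^S$ such that for each $i\in S$ there is $l\ne i$ in
$S$ with $x_l$ close to $x_i$.

First consider the row of $D_S$ indexed by some $x\notin B$. Choose $i$ such
that $x_i$ is close to no other coordinate, and pair the terms $M_T$ and
$M_{T\cup\{i\}}$ for $T\not\ni i$. If $x_T$ has a repeated entry, both rows
vanish. Otherwise the rows are the laws at time $t$ of two particle systems
started from $x$. In the first, particle $i$ walks independently of the
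particles of $T$. In the second it takes part in their exchanges. As long as
$i$ shares a vertex with no particle of $T$, the transition rates of the
systems differ in one respect only. If $i$ is at $v$ and $l\in T$ is at $w$,
then in the first system each jumps onto the other at rate $c_{vw}$, while in
the second they swap at rate $c_{vw}$. Couple the swap with the jump of $i$
onto $l$. The systems then agree until, in the first one, $i$ meets a particle
of $T$.

In the first system, particles $i$ and $l$ perform two independent random
walks. After meeting, they both stay in place for one unit of time with
probability at least $e^{-2}$. They therefore meet by time $t$ with
probability at most
$$
e^2\int_0^{t+1}H_{2s}(x_i,x_l)\,ds\le e^2(t+1)n^{-1/2}.
$$
Thus the absolute row sums of $\one_{B^c}D_S$ are $O(n^{-1/2})$, while its
absolute column sums are at most $2^r$. By the Schur test and symmetry,
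$\|\one_{B^c}D_S\|=\|D_S\one_{B^c}\|=o(1)$.

It remains to bound $\one_BD_S\one_B$. By Lemma \ref{dom}, $M_T$ is at most
$r^r\sum_\sigma H^S\sigma$ entrywise, where $\sigma$ runs over the
permutations of the coordinates in $S$. These preserve $B$. If the other
coordinates are fixed, at most $r\sqrt n$ values of $x_i$ put $x$ in $B$.
Hence (\ref{free}) and (\ref{thin}) give
$$
\|\one_BM_T\one_B\|\le r^rr!\,\|H^S\one_B\|\le r^rr!\,\rho^r+o(1).
$$
Summing over $T$ proves (\ref{D}).

Since $f$ is nearly centered, Jensen's inequality and
(\ref{free})--(\ref{D}) now give
$$
e^{-t\En(f)}\le\langle f,K_{[j]}f\rangle\le C_je^{-j\theta t}+o(1),
$$
where $C_j$ depends only on $j$. So
$\liminf\En(f)\ge j\theta-t^{-1}\log C_j$, and we let $t\to\infty$.
\end{proof}

\subsection{Confined Particles}\label{confined}
For $A\subseteq V$ and $0\le r\le|A|$, let $\kappa_r(A)$ be the minimum of
$\En(g)$ over unit functions $g$ on the $r$-subsets of $V$ that are supported
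on subsets of $A$. Note that $\kappa_0(A)=0$. If $f$ is a function on
$V^{(r)}$ supported in $A^r$, then
\begin{equation}\label{labeled}
\En(f)\ge\kappa_r(A)\|f\|^2 .
\end{equation}
To see this, let $g(T)$ be the norm of the restriction of $f$ to the orderings
of the set $T$. Then $\|g\|=\|f\|$, and the triangle inequality gives
$\|g-\tau g\|\le\|f-\tau f\|$ for every transposition $\tau$.

\begin{lemma}\label{convex}
The sequence $\kappa_r(A)$, $0\le r\le|A|$, is convex. In particular
$\kappa_r(A)/r$ is nondecreasing for $1\le r\le|A|$.
\end{lemma}

\begin{proof}
On functions of a subset $T$ of $A$ consider the operator
$$
L^A=\sum_{\{v,w\}\subseteq A}c_{vw}(1-\tau_{vw})
+\sum_{v\in A}\Big(\sum_{w\notin A}c_{vw}\Big)\one(v\in T).
$$
Its least eigenvalue on $r$-subsets is $\kappa_r(A)$, with a nonnegative
eigenfunction. Therefore $a_r(t)=\sum_{|T|=r}(e^{-tL^A}1)(T)$ satisfies
\begin{equation}\label{growth}
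e^{-t\kappa_r(A)}\le a_r(t)\le2^{|A|}e^{-t\kappa_r(A)} .
\end{equation}

Associate with a function $g$ the polynomial $\sum_Tg(T)\prod_{v\in T}z_v$. A
polynomial is {\em stable} if it has no zero with all variables in the open
upper half plane. The polynomial of $g=1$ is $\prod_v(1+z_v)$, which is
stable. By Theorem 4.20 of Borcea, Br\"and\'en and Liggett (2009), if $g\ge0$
has a stable polynomial, then so has $pg+(1-p)\tau_{vw}g$ for $0\le p\le1$.
For $s\ge0$ the operator $e^{-s(1-\tau_{vw})}$ has this form. The operator
$e^{-s\one(v\in T)}$ rescales $z_v$, and so it also preserves stability. By
the Trotter product formula and Hurwitz's theorem, the polynomial of
$e^{-tL^A}1$, whose constant term is one, is stable.

Setting all variables equal, we see that $\sum_ra_r(t)z^r$ has only real
zeros. Newton's inequalities give $a_r(t)^2\ge a_{r-1}(t)a_{r+1}(t)$. Now let
$t\to\infty$ and use (\ref{growth}).
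\end{proof}

\subsection{Upper Bound for $\lambda_k$}\label{upper}
\begin{lemma}\label{up}
Fix $0\le r\le k$ and let the sets $A$ have bounded size, with $|A|\ge r$.
Then $\lambda_k\le(1+o(1))\kappa_k(A)$ if $r=k$. If $r<k$ and the functions
$\phi$ on $V$ satisfy $\sum_v\phi(v)=0$, $\|\phi\|=1$ and
$\|\phi\|_\infty\to0$, then
$$
\lambda_k\le(1+o(1))\big(\kappa_r(A)+(k-r)\En(\phi)\big).
$$
\end{lemma}

\begin{proof}
Let $g$ attain $\kappa_r(A)$. The case $r=k$ follows from (\ref{thin}) and
(\ref{test}), so let $s=k-r\ge1$. For functions $a$ and $b$ on subsets of two
sizes adding up to $k$, put $(a*b)(S)=\sum_{T\subseteq S}a(T)b(S\setminus T)$,
and use the same notation for other sizes. Then
$\|a*b\|\le2^{k/2}\|a\|\|b\|$. If $a$ is supported on subsets of some set and
$b$ on subsets of its complement, then $\|a*b\|=\|a\|\|b\|$.

For $\psi$ on $V$ with $\|\psi\|\le1$, define
$\Phi_s[\psi](T)=\sqrt{s!}\prod_{v\in T}\psi(v)$ on $s$-subsets. Then
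$\|\Phi_s[\psi]\|\le1$, and for $A'\subseteq V$,
\begin{equation}\label{delete}
\big\|\Phi_s[\psi]-\Phi_s[\psi\one_{V\setminus A'}]\big\|^2
\le s|A'|\,\|\psi\|_\infty^2 .
\end{equation}
Our test function is $F=g*\Phi_s[\phi]$. Since
$\|\Phi_s[\phi]\|^2\ge1-s^2\|\phi\|_\infty^2$, inequality (\ref{delete}) with
$A'=A$ gives $\|F\|\to1$. As a function on $V^{(k)}$, $F$ is a fixed multiple
of the symmetrization of $g\otimes\phi^{\otimes s}$, restricted to tuples with
distinct entries. The restriction changes it by $o(1)$ in norm. By
(\ref{thin}) and $\sum_v\phi(v)=0$, it follows that $F$ is nearly centered.

The rates may be arbitrarily large, so we estimate each term of $\En(F)$ with
a small relative error. Let $\tau=\tau_{vw}$ and $A'=A\cup\{v,w\}$. Let $\chi$
be the function on one-point sets that equals $1$ at $\{v\}$, $-1$ at $\{w\}$
and $0$ elsewhere. Then
$$
F-\tau F=a*\Phi_s[\tau\phi]
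+\sqrt s\;b*\Phi_{s-1}[\phi\one_{V\setminus\{v,w\}}],
$$
where $a=g-\tau g$ and $b=(\phi(v)-\phi(w))\,g*\chi$ are supported on subsets
of $A'$ of sizes $r$ and $r+1$. For $T$ disjoint from $\{v,w\}$, the values of
$g*\chi$ at $T$, $T\cup\{v\}$, $T\cup\{w\}$ and $T\cup\{v,w\}$ are $0$,
$g(T)$, $-g(T)$ and $g(T\cup\{w\})-g(T\cup\{v\})$. Hence
$\|b\|^2\le2(\phi(v)-\phi(w))^2$.

Replace the arguments of $\Phi_s$ and $\Phi_{s-1}$ by
$\phi\one_{V\setminus A'}$. By (\ref{delete}) this changes $F-\tau F$ by at
most $o(1)(\|a\|+\|b\|)$ in norm, uniformly in $v$ and $w$. The two resulting
terms have norms at most $\|a\|$ and $\sqrt s\,\|b\|$. They are orthogonal,
being supported on sets that meet $A'$ in $r$ and in $r+1$ points. Therefore,
uniformly in $v$ and $w$,
$$
\|F-\tau F\|^2\le(1+o(1))\big(\|g-\tau g\|^2+2s(\phi(v)-\phi(w))^2\big).
$$
Multiply by $c_{vw}/2$, sum over $v<w$, and apply (\ref{test}).
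\end{proof}

A small value of $\lambda_1$ may be caused by a few vertices, which cannot
hold many particles. To discount them, let $q\ge0$ be a function on $V$ with
$\sum_vq_v=Q$, and increase the rates to
$$
c^q_{vw}=c_{vw}+(q_v+q_w)/n .
$$
The added rates sum to at most $Q$, so that
\begin{equation}\label{added}
L_c\le L_{c^q}\le L_c+2Q .
\end{equation}
Let $\theta_n(Q)$ be the maximum, over all such $q$, of the spectral gap of
the random walk with rates $c^q$. It is nondecreasing in $Q$. Duality supplies
the functions needed in Lemma \ref{up}.

\begin{lemma}\label{flat}
There is $\phi$ on $V$ with $\sum_v\phi(v)=0$, $\|\phi\|=1$ and
$$
\En(\phi)+\frac Q3\sum_v\phi(v)^4\le\theta_n(Q).
$$
\end{lemma}

\begin{proof}
For a unit function $\psi$ with sum zero, the added rates contribute
$\sum_vq_v(\psi(v)^2+1/n)$ to the energy. Hence
$$
\theta_n(Q)=\max_q\min_\Gamma\Big\{\tr(\Delta\Gamma)
+\sum_vq_v(\Gamma_{vv}+1/n)\Big\},
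$$
where $\Gamma$ ranges over the positive semidefinite matrices with trace one
and zero row sums. By the minimax theorem, some $\Gamma$ satisfies
$\tr(\Delta\Gamma)+Q\max_v\Gamma_{vv}\le\theta_n(Q)$. Let $\psi_i$ be
orthonormal eigenvectors for its positive eigenvalues $p_i$, and put
$\phi=\sum_i\pm\sqrt{p_i}\,\psi_i$ with independent fair signs. Then $\phi$ is
a unit function with sum zero, $E\,\En(\phi)=\tr(\Delta\Gamma)$, and
$E\sum_v\phi(v)^4\le3\sum_v\Gamma_{vv}^2\le3\max_v\Gamma_{vv}$. Some choice of
signs therefore has the required property.
\end{proof}

\subsection{Lower Bound for $\lambda(\mu)$}\label{lower}
The next argument adapts two ideas from analysis. One is the IMS localization
formula with a partition of unity indexed by clusters, as used for many-body
Schr\"odinger operators (Cycon, Froese, Kirsch and Simon, 1987, Chapter 3).
The other is the separation of concentrated from vanishing mass (Lions, 1984).
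Having no geometry at our disposal, we build the partition from the
one-particle density of the function itself.

\begin{lemma}\label{low}
Fix $j\ge1$, $Q>0$, $\theta'>0$ and $\delta\in(0,1)$. Suppose that
$\theta_n(Q)\ge\theta'$, and let $f$ be a centered unit function on $V^{(j)}$.
Then there are sets $A$ with $j\le|A|\le j\delta^{-4}$ such that
$$
\Big(1+\frac{C}{\log^2(1/\delta)}\Big)\En(f)\ge
\min_{0\le r\le j}\big\{\kappa_r(A)+(j-r)\theta'\big\}-CQ\delta^2-o(1),
$$
where $C$ depends only on $j$.
\end{lemma}

\begin{proof}
The value of $C$ may change from line to line. Write $v\in x$ if $v$ is an
entry of $x$, and let $u(v)=\|f\one(v\in x)\|$. Then $\sum_vu(v)^2=j$, and
$|u(v)-u(w)|\le\|f-\tau_{vw}f\|$ by the triangle inequality. Let $A$ be
$\{u>\delta^2\}$, enlarged to $j$ elements if it has fewer. Put
$\Lambda=\log(1/\delta)$, and let $h(v)$ be $\Lambda^{-1}\log(u(v)/\delta^2)$
truncated to $[0,1]$. Thus $h=0$ off $A$, and $h=1$ where $u\ge\delta$. The
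elementary inequality $ab\log^2(a/b)\le(a-b)^2$ gives
\begin{equation}\label{slow}
\sum_{v<w}c_{vw}\big(h(v)-h(w)\big)^2u(v)u(w)\le2\En(f)/\Lambda^2 .
\end{equation}

Let $\beta=1/(2j+2)$. For $S\subseteq[j]$ and $x\in V^j$ set
$$
a_S(x)=\Big(\min_{i\in S}h(x_i)-\max_{l\notin S}h(x_l)-\beta\Big)_+,\qquad
J_S=a_S\Big/\Big(\sum_{T\subseteq[j]}a_T^2\Big)^{1/2},
$$
where an empty minimum is $1$ and an empty maximum is $0$. The $j$ numbers
$h(x_i)$ leave a gap of length at least $2\beta$ in $[0,1]$, so some $a_S(x)$
is at least $\beta$. Hence $\sum_SJ_S^2=1$, and each $J_S$ is a $C$-Lipschitz
function of $(h(x_1),\ldots,h(x_j))$. Put $f_S=J_Sf$, so that
$\sum_S\|f_S\|^2=1$. If $f_S(x)\ne0$, then for all $i\in S$ and all
$l\notin S$,
\begin{equation}\label{support}
x_i\in A,\qquad u(x_l)<\delta,\qquad h(x_i)-h(x_l)>\beta .
\end{equation}

We first bound the cost of the localization. For $\tau=\tau_{vw}$,
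$$
\sum_S\|f_S-\tau f_S\|^2=\|f-\tau f\|^2
+\sum_xf(x)f(\tau x)\sum_S\big(J_S(x)-J_S(\tau x)\big)^2 .
$$
The last inner sum is at most $C(h(v)-h(w))^2$, and it vanishes unless
$v\in x$ or $w\in x$. Also $\sum_{x\ni v}|f(x)f(\tau x)|\le u(v)u(w)$, and
likewise for $w$. By (\ref{slow}),
\begin{equation}\label{ims}
\sum_S\En(f_S)\le(1+C/\Lambda^2)\,\En(f).
\end{equation}

Next we separate the two groups of particles. Fix $S$, and write $r=|S|$ and
$g=f_S$. Let $\tau'$ and $\tau''$ be the actions of $\tau$ on the coordinates
in $S$ and outside $S$, and let $L'$ and $L''$ be the corresponding versions
of $L$ on $\ell^2(V^j)$. We have
$$
1-\tau=(1-\tau')+(1-\tau'')-(1-\tau')(1-\tau''),
$$
$$
\langle g,(1-\tau')(1-\tau'')g\rangle
=\sum_xg(x)\big[g(x)-g(\tau'x)-g(\tau''x)+g(\tau x)\big].
$$
A term of this sum can be nonzero only if $g(x)\ne0$, one of $v,w$ is an entry
of $x_S$, and the other is an entry of $x_{[j]\setminus S}$. In that case
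$\tau'x$ and $\tau''x$ have repeated entries, so $g$ vanishes there. By
(\ref{support}), we also have $g(\tau x)=0$ and $|h(v)-h(w)|>\beta$. Since the
sum of $f(x)^2$ over tuples containing both $v$ and $w$ is at most $u(v)u(w)$,
the inner product is at most $\beta^{-2}(h(v)-h(w))^2u(v)u(w)$. Using
(\ref{slow}) again,
\begin{equation}\label{split}
\En(g)\ge\langle g,L'g\rangle+\langle g,L''g\rangle-C\En(f)/\Lambda^2 .
\end{equation}

Fixing the coordinates outside $S$ and applying (\ref{labeled}) gives
\begin{equation}\label{inner}
\langle g,L'g\rangle\ge\kappa_r(A)\|g\|^2 .
\end{equation}
Now let $l\notin S$. When the other coordinates are fixed, $J_S$ takes one
value for all $x_l\notin A$. Call it $\tilde J$; it does not depend on $x_l$.
Then $P_l(\tilde Jf)=0$, and $(J_S-\tilde J)f$ vanishes unless $x_l\in A$. By
(\ref{thin}), $\|P_lg\|\le\sqrt{|A|/n}$. Thus the boundedly many functions
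obtained from $g$ by fixing $x_S\in A^S$ are all nearly centered. Let $q$
attain $\theta_n(Q)$. Lemma \ref{key}, applied to these functions with the
rates $c^q$, gives
$$
\langle g,L''_{c^q}g\rangle\ge(j-r)\theta'\|g\|^2-o(1),
$$
which is trivially true also for $r=j$. By (\ref{support}), for any $v$ the
part of $g$ on which some coordinate outside $S$ equals $v$ has norm at most
$\delta$. Hence $\frac12\|g-\tau''g\|^2\le4\delta^2$ for every $\tau$, and the
added rates contribute at most $4Q\delta^2$. So
\begin{equation}\label{outer}
\langle g,L''g\rangle\ge(j-r)\theta'\|g\|^2-4Q\delta^2-o(1).
\end{equation}
Insert (\ref{inner}) and (\ref{outer}) in (\ref{split}), sum over $S$, and use
(\ref{ims}).
\end{proof}

\subsection{Comparison of the Bounds}\label{end}
Suppose that Theorem \ref{main} fails for some $k,m,\epsilon$. Then there is a
sequence of counterexamples with $n\to\infty$. In each of them $\lambda_k>0$,
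and we scale the rates so that
\begin{equation}\label{contra}
\lambda_k=k,\qquad\lambda(\mu)<(1-\epsilon)m,
\end{equation}
where $\mu$ has level $j\ge m$. Pass to a subsequence along which
$\theta_n(Q)$ converges in $[0,\infty]$ for every positive integer $Q$, and
put
$$
\theta=\min\Big\{k,\ \sup_Q\lim_n\theta_n(Q)\Big\}.
$$

We claim that for any sets $A$ of bounded size with $|A|\ge k$,
\begin{equation}\label{levelk}
\kappa_r(A)+(k-r)\theta\ge k-o(1),\qquad0\le r\le k .
\end{equation}
For $r=k$ this is Lemma \ref{up}. For $r<k$ and $\theta=k$ it is trivial. If
$\theta<k$, choose $Q_n\to\infty$ so slowly that
$\theta_n(Q_n)\le\theta+o(1)$. Lemma \ref{flat} then provides unit functions
$\phi$ with sum zero, $\|\phi\|_\infty\to0$ and $\En(\phi)\le\theta+o(1)$, and
Lemma \ref{up} gives (\ref{levelk}). The case $r=0$ shows that $\theta\ge1$.

Set $\theta'=\theta-\epsilon/2\ge1/2$, and fix $Q$ with
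$\theta_n(Q)\ge\theta'$ for all large $n$. Lemma \ref{crude} for the optimal
rates $c^q$, together with (\ref{added}), gives
$$
m>\lambda(\mu)\ge\frac{j}{8\log(4j)}-2Q .
$$
The levels $j$ are therefore bounded, and along a further subsequence $j$ is
constant.

For sets $A$ of bounded size with $|A|\ge j$ we now have
\begin{equation}\label{levelj}
\kappa_r(A)+(j-r)\theta\ge j-o(1),\qquad0\le r\le j .
\end{equation}
For $r\le k$, add $(j-k)\theta\ge j-k$ to (\ref{levelk}). For $r>k$, Lemma
\ref{convex} and (\ref{levelk}) give
$\kappa_r(A)\ge(r/k)\kappa_k(A)\ge r-o(1)$, and again we use $\theta\ge1$.

Finally, take $f$ as in (i), so that $\En(f)=\lambda(\mu)$. For every fixed
$\delta\in(0,1)$, Lemma \ref{low} and (\ref{levelj}) give
$$
\Big(1+\frac{C}{\log^2(1/\delta)}\Big)\liminf_n\lambda(\mu)
\ge j(1-\epsilon/2)-CQ\delta^2 .
$$
Letting $\delta\downarrow0$ we obtain
$\liminf_n\lambda(\mu)\ge(1-\epsilon/2)m$. This contradicts (\ref{contra}) and
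proves Theorem \ref{main}. \hfill$\Box$

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, G. and Kozma, G. (2013). Ordering the representations of $S_n$
using the interchange process. {\em Canad. Math. Bull.} 56, 13--30.
\item Alon, G. and Kozma, G. (2020). Comparing with octopi. {\em Ann. Inst.
H. Poincar\'e Probab. Statist.} 56, 2672--2685.
\item Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative
dependence and the geometry of polynomials. {\em J. Amer. Math. Soc.} 22,
521--567.
\item Brouwer, A. E. and Haemers, W. H. (2012). {\em Spectra of Graphs}.
Springer.
\item Caputo, P., Liggett, T. M. and Richthammer, T. (2010). Proof of Aldous'
spectral gap conjecture. {\em J. Amer. Math. Soc.} 23, 831--851.
\item Caputo, P., Quattropani, M. and Sau, F. (2026). Aldous' spectral gap
phenomena in stochastic exchange models. arXiv:2609.10450.
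\item Correggi, M., Giuliani, A. and Seringer, R. (2015). Validity of the
spin-wave approximation for the free energy of the Heisenberg ferromagnet.
{\em Comm. Math. Phys.} 339, 279--307.
\item Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987).
{\em Schr\"odinger Operators}. Springer.
\item Diaconis, P. (1988). {\em Group Representations in Probability and
Statistics}. Institute of Mathematical Statistics.
\item Diaconis, P. and Holmes, S. (2002). Random walks on trees and matchings.
{\em Electron. J. Probab.} 7, no. 6.
\item Goldstein, L. and Rinott, Y. (2003). A permutation test for matching and
its asymptotic distribution. {\em Metron} 61, 375--388.
\item Levhari, N. and Puder, D. (2026). Aldous-type spectral gaps in
generalized symmetric groups. arXiv:2605.22101.
\item Liggett, T. M. (1985). {\em Interacting Particle Systems}. Springer.
\item Linial, N., Samorodnitsky, A. and Wigderson, A. (2000). A deterministic
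strongly polynomial algorithm for matrix scaling and approximate permanents.
{\em Combinatorica} 20, 545--568.
\item Lions, P.-L. (1984). The concentration-compactness principle in the
calculus of variations. The locally compact case, part 1. {\em Ann. Inst. H.
Poincar\'e Anal. Non Lin\'eaire} 1, 109--145.
\item Nachtergaele, B., Spitzer, W. and Starr, S. (2004). Ferromagnetic
ordering of energy levels. {\em J. Stat. Phys.} 116, 719--738.
\item Nachtergaele, B., Spitzer, W. and Starr, S. (2015). Asymptotic
ferromagnetic ordering of energy levels for the Heisenberg model on boxes.
arXiv preprint.
\item Spitzer, W., Starr, S. and Tran, L. (2012). Counterexamples to
ferromagnetic ordering of energy levels. {\em J. Math. Phys.} 53, 043302.
\end{list}
}

\end{document}
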